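\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bb}{\mathbf b}
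\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title[Worst-case particle error in monotone games]{The worst-case particle error of Langevin dynamics in large monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how accurate the Langevin particle approximation of a static mean field game on $\R^d$ is when the error bound may use the monotonicity of the cost, but not the size of its derivatives. The particles interact through their full empirical measure, and the drift is Lipschitz with an arbitrary constant. Among costs that are Lasry--Lions monotone and strongly convex in the player's own action, potential or not, the largest squared Wasserstein error per particle at stationarity is of order $N^{-4/5}$ for $d=1$ and $N^{-2/(d+1)}$ for $d\ge2$, up to logarithmic factors. These are the minimax rates of log-concave density estimation. The lower bound is attained by smooth potential games depending on $N$, and is visible in the law of a single player. Under strong displacement monotonicity alone, we prove a uniform in time bound of order $N^{-1/(2d+1)}$, plus the initial error, with constants independent of the cost. We do not claim that this last exponent is optimal.
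\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ players who choose actions $x^1,\dots,x^N\in\R^d$. Each of them pays a cost $F(x^i,\mu^N_\bx)$, where $\mu^N_\bx$ is the empirical measure of the actions. For large $N$, Nash equilibria are usually studied through the associated mean field game. Tangpi and Touzi \cite{TT} proposed to compute the equilibrium of that game by letting the players follow the noisy gradient dynamics
\begin{equation}\label{eq:particles}
dX^i_t=-\nabla_{\!x}F(X^i_t,\mu^N_{\X_t})\,dt+\sqrt{2\sigma}\,dW^i_t,\qquad \X=(X^1,\dots,X^N),
\end{equation}
at a small temperature $\sigma>0$. The large population limit of this system is
\begin{equation}\label{eq:MV}
dX_t=-\nabla_{\!x}F(X_t,m_t)\,dt+\sqrt{2\sigma}\,dW_t,\qquad m_t=\cL(X_t).
\end{equation}

A main point of \cite{TT} is that monotonicity of $F$ can replace smallness of the interaction. If $F$ is $\ell$-displacement monotone, then \eqref{eq:MV} contracts at rate $\ell$, however strong the interaction is. The particle error behaves differently. Theorem 3.7 of \cite{TT} gives a mean square error $C_F/N$, uniformly in time, but $C_F$ involves two derivatives of $\nabla_{\!x}F$ in the measure. (That theorem leaves each particle out of its own empirical measure; for \eqref{eq:particles} the same proof has one term fewer.) Remark 3.12 there trades these derivatives for a Lipschitz constant and the rate of Fournier and Guillin \cite{FG}. Neither bound survives as the interaction becomes stiff, which happens for instance when constraints on the population are enforced by steep penalties.

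Our aim is to find out whether the particle error, like the contraction rate, can be bounded by monotonicity alone, and at what price in $N$.

\subsection{Description of the main results}
Put
\begin{equation}\label{eq:rate}
\delta_N:=N^{-4/5}\ \text{ if } d=1,\qquad \delta_N:=N^{-2/(d+1)}\ \text{ if } d\ge2 .
\end{equation}
We always assume that $\nabla_{\!x}F$ is Lipschitz, but its Lipschitz constant enters none of our estimates. Fix $\ell>0$.
\begin{enumerate}
\item[(i)] For every large $N$, Theorem \ref{thm:lower} gives a smooth potential game which is Lasry--Lions monotone and $\ell$-convex in $x$, hence $\ell$-displacement monotone, and for which the stationary law of one particle is at squared distance at least $c\,(\sigma/\ell)\,\delta_N$ from the invariant measure of \eqref{eq:MV}.
\item[(ii)] Theorem \ref{thm:upper} shows that these games are the worst ones up to logarithms. For every Lasry--Lions monotone cost that is $\ell$-convex in $x$, the squared stationary error per particle is at most $C(\sigma/\ell)\,\delta_N(\log N)^C$, with $C$ depending only on $d$.
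\item[(iii)] For every $\ell$-displacement monotone cost and square integrable initial data, Theorem \ref{thm:uniform} bounds the squared error of the empirical measure, uniformly in time and in $F$, by the initial error and a term of order $N^{-1/(2d+1)}$.
\end{enumerate}
Thus the regularity constants can be removed, but the rate $1/N$ is then lost in every dimension. For $d\ge5$, even the rate $N^{-2/d}$ of independent sampling \cite{FG} is lost.

\subsection{Related literature}
For convex potential games, bounds of order $1/N$ were obtained by Chen, Ren and Wang \cite{CRW}, Kook et al.\ \cite{Kook} and Nitanda \cite{Ni}. Arnese and Lacker \cite{AL} obtain the order $k^2/N^2$ for $k$ particles, uniformly in time, for smooth displacement monotone drifts with small interaction. In all these works the constants depend on the regularity of the interaction. Convexity without regularity yields qualitative propagation of chaos for gradient flows, see Berman and \"Onnheim \cite{BO} and Carrillo, Delgadino and Pavliotis \cite{CDP}.

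The closest lower bound we know of is \cite[Example 2.10]{AL}. There a Wasserstein distance to the limit law is inserted in the drift, and quantization produces an error $N^{-2/d}$. We also feed a measure of discreteness back into the drift. Our feedback has to preserve both monotonicity conditions, and it produces a polynomially larger error when $d\ge2$.

Up to logarithms, $\delta_N$ is the minimax squared Hellinger risk for estimating a log-concave density, by Kim and Samworth \cite{KS} and Kur, Dagan and Rakhlin \cite{KDR}. The perturbations in Lemma \ref{lem:bumps} are smooth versions of those used for the statistical lower bounds. Lemma \ref{lem:process} uses the entropy estimates of Bronshtein \cite{Br} and Gao and Wellner \cite{GW}, and the reduction to level sets of \cite{KDR}. The link with games is a volume estimate for configurations dominated in convex order, Proposition \ref{prop:volume}, which we have not found in the literature. Other borrowed ideas are indicated where they are used.

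\subsection{Outline of the rest of the paper}
Section \ref{sec:framework} fixes the setting and Section \ref{sec:results} states the results. The three theorems are proved in Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:uniform}, which are independent of each other.

\section{The general framework}\label{sec:framework}

\subsection{Notations}
We write $\cW_p$ for the Wasserstein distance associated with the Euclidean norm, on $\R^d$ as well as on $(\R^d)^N$. We put $m(\varphi):=\int\varphi\,dm$, and $\Var(m)$ is the trace of the covariance matrix of $m$. An absolutely continuous measure is identified with its density. Its differential entropy is $h(m):=-\int m\log m$, and $\Ent(\cdot\,|\,\cdot)$ denotes relative entropy. Throughout, $N\ge2$. The constants $c,C,c_1,C_1,\dots$ are positive and depend only on $d$, and so does the meaning of ``$N$ large''.

\subsection{Assumptions}
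The following condition is always in force.

\begin{assumption}\label{ass}
The cost $F:\R^d\times\cP_2(\R^d)\to\R$ is differentiable in $x$, and $b:=\nabla_{\!x}F$ is Lipschitz on $\R^d\times(\cP_2(\R^d),\cW_2)$.
\end{assumption}

\begin{definition}
Let $\ell>0$.
\begin{itemize}
\item We write $F\in\mathrm{DM}_\ell$ if, for all $m,m'\in\cP_2(\R^d)$ and every coupling $\gamma$ of $m$ and $m'$,
\[
\int\big(b(x,m)-b(x',m')\big)\cdot(x-x')\,d\gamma\ge\ell\int|x-x'|^2\,d\gamma .
\]
\item We write $F\in\mathrm{LL}_\ell$ if, for all $m,m'\in\cP_2(\R^d)$, the function $F(\cdot,m)-\frac\ell2|\cdot|^2$ is convex and
\[
\int\big(F(x,m)-F(x,m')\big)(m-m')(dx)\ge0 .
\]
\end{itemize}
\end{definition}

Adding the tangent inequalities of $F(\cdot,m)$ at $x$ and of $F(\cdot,m')$ at $x'$ shows that $\mathrm{LL}_\ell\subset\mathrm{DM}_\ell$; compare \cite[Remark 3.11]{TT}.

Let $F\in\mathrm{DM}_\ell$. Then $\bb(\bx):=(b(x^i,\mu^N_\bx))_{i\le N}$ is Lipschitz and $\ell$-strongly monotone on $(\R^d)^N$. By synchronous coupling, both \eqref{eq:particles} and \eqref{eq:MV} contract $\cW_2$ by the factor $e^{-\ell t}$. They therefore have unique invariant measures with finite second moment, denoted by $\pi^N$ and $m^\sigma$. The law $\pi^N$ is exchangeable and absolutely continuous, and $m^\sigma$ is proportional to $e^{-F(\cdot,m^\sigma)/\sigma}$. The first marginal $\pi^N_1$ of $\pi^N$ satisfies
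\begin{equation}\label{eq:marginal}
\cW_1^2(\pi^N_1,m^\sigma)\le\min\Big\{\frac1N\cW_2^2\big(\pi^N,(m^\sigma)^{\otimes N}\big),\ \int\cW_2^2(\mu^N_\bx,m^\sigma)\,\pi^N(d\bx)\Big\}.
\end{equation}
Measuring space in units of $\sqrt{\sigma/\ell}$, time in units of $1/\ell$ and costs in units of $\sigma$ reduces every statement below to $\sigma=\ell=1$. All proofs are written in this normalization.

\section{Main results}\label{sec:results}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
For all $\sigma,\ell>0$ and all large $N$, there is $F\in\mathrm{LL}_\ell$ such that
\[
\cW_1^2(\pi^N_1,m^\sigma)\ge c\,\frac\sigma\ell\,\delta_N .
\]
The cost $F$ is the linear derivative of a convex function on $\cP_2(\R^d)$. It has the form
\[
F(x,m)=V(x)+\sum_{k=0}^Kf_k\big(m(g_0),\dots,m(g_K)\big)\,g_k(x),
\]
where $V$ is smooth with bounded Hessian, the $f_k$ are smooth, and $g_k\in C_c^\infty(\R^d)$.
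\end{theorem}

Such a cost satisfies all the hypotheses placed on $F$ in \cite[Theorem 3.7]{TT}, so it has to depend on $N$. By contraction, it gives $\liminf_{t\to\infty}\E|X^1_t-X_t|^2\ge c(\sigma/\ell)\delta_N$ for all square integrable initial conditions and every coupling of \eqref{eq:particles} with \eqref{eq:MV}. The next result is the matching upper bound.

\begin{theorem}\label{thm:upper}
For all $\sigma,\ell>0$, $N\ge2$ and $F\in\mathrm{LL}_\ell$,
\begin{equation}\label{eq:upper}
\frac1N\cW_2^2\big(\pi^N,(m^\sigma)^{\otimes N}\big)\le C\,\frac\sigma\ell\,\delta_N(\log N)^C .
\end{equation}
If $\X_0$ has law $m_0^{\otimes N}$ with $m_0\in\cP_2(\R^d)$, then for all $t\ge0$,
\begin{equation}\label{eq:upper.t}
\frac1N\cW_2^2\big(\cL(\X_t),m_t^{\otimes N}\big)\le8e^{-2\ell t}\cW_2^2(m_0,m^\sigma)+C\,\frac\sigma\ell\,\delta_N(\log N)^C .
\end{equation}
\end{theorem}

The first term in \eqref{eq:upper.t} does not tend to zero with $N$. Our last theorem removes this term, at the cost of a slower rate, and applies to the larger class $\mathrm{DM}_\ell$.

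\begin{theorem}\label{thm:uniform}
Let $\sigma,\ell>0$ and $F\in\mathrm{DM}_\ell$. Let $\X_0$ be square integrable and $m_0\in\cP_2(\R^d)$. Then for all $N\ge2$ and $t\ge0$,
\[
\E\cW_2^2(\mu^N_{\X_t},m_t)\le2e^{-2\ell t}\,\E\cW_2^2(\mu^N_{\X_0},m_0)+\Big(4e^{-2\ell t}\Var(m_0)+C\frac\sigma\ell\Big)N^{-\frac1{2d+1}} .
\]
\end{theorem}

\begin{remark}
By \eqref{eq:marginal}, Theorems \ref{thm:lower} and \ref{thm:upper} determine the worst stationary error over $\mathrm{LL}_\ell$ up to logarithms. Over $\mathrm{DM}_\ell$, the best rate in Theorem \ref{thm:uniform} lies between $\delta_N$ and $N^{-1/(2d+1)}$, and we do not determine it.
\end{remark}

\begin{remark}
For the upper bounds, it matters that each particle sees the full empirical measure. The cost $F(x,m)=\frac\ell2|x|^2+L\,x\cdot\int y\,m(dy)$ belongs to $\mathrm{LL}_\ell$ for all $L\ge0$. If each particle only sees the other $N-1$, then $X^1-X^2$ has drift $-(\ell-\frac L{N-1})(X^1-X^2)$. Its variance is unbounded in time once $L\ge\ell(N-1)$. For that variant, no bound can be uniform in time and over $\mathrm{LL}_\ell$.
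\end{remark}

\section{Monotone games with a large particle bias}\label{sec:lower}

The game behind Theorem \ref{thm:lower} monitors about $N\delta_N$ local statistics of the population. The mean field law matches all their target values, whereas $N$ particles miss a fixed fraction of them. This switches on a force of size $\sqrt{\delta_N}$. We first construct the statistics. Let $G:=\{|x|<1/2\}$.

\begin{lemma}\label{lem:bumps}
There is a nonzero odd function $\theta\in C_c^\infty(G)$, depending only on $d$, with $|\theta|,|\nabla\theta|\le1$ and the following property. For large $N$, there are a smooth function $V$ with bounded Hessian and functions $g_1,\dots,g_K\in C_c^\infty(\R^d)$, whose supports are disjoint from each other and from $G$, such that, for the probability measure $m\propto e^{-V}$,
\begin{itemize}
\item[(a)] $V(x)=|x|^2$ on $G$, and $m(G)\ge c$;
\item[(b)] $cN\delta_N\le K\le CN\delta_N$, $|g_k|\le1$, and $c\le Nm(g_k^2)\le C$;
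\item[(c)] $\nabla^2\big(V+t_0\theta+\sum_kt_kg_k\big)\ge I$ for all $t_0,\dots,t_K\in[-1,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\beta\in C_c^\infty((-1,1))$ with $0\le\beta\le1$ and $\beta=1$ on $[-\frac12,\frac12]$. Let $\theta(x):=c_0x_1\beta(4|x|^2)$, with $c_0\le 1$ so small that $\theta$, $\nabla\theta$ and $\nabla^2\theta$ have norm at most one.

If $d=1$, take $V(x)=x^2$, $s=N^{-1/5}$, $K=\lfloor1/(2s)\rfloor$ and $g_k(x)=c_0s^2\beta((x-1-2ks)/s)$. Then $m(g_k^2)$ is of order $s^5=1/N$, and $|g_k''|\le1$ for small $c_0$. This gives (a)--(c).

Let $d\ge2$ and write $\delta=\delta_N$. Fix a smooth convex function $\Lambda$ which vanishes on $(-\infty,-2]$, is affine on $[2,\infty)$, and satisfies $\Lambda',\Lambda''\ge1$ on $[-1,1]$. Let $z_1,\dots,z_K$ be a maximal $2\sqrt\delta$-separated subset of the unit sphere. Then $K$ is of order $\delta^{-(d-1)/2}=N\delta$. Put
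\[
p(x):=\frac{|x|^2-1}\delta,\quad q_k(x):=\frac{|x-z_k|^2}\delta,\quad V:=|\cdot|^2+\Lambda(p),\quad g_k:=c_0\,\beta(p)\beta(q_k).
\]
We have $V\ge|\cdot|^2$ with equality on $G$. Hence $\int e^{-V}$ is of order one and (a) holds. The sets $\{g_k=c_0\}$ and $\{g_k\ne0\}$ have volume of order $\delta\cdot\delta^{(d-1)/2}=1/N$, and $V\le C$ on them. This gives (b).

For a unit vector $v$, put $Q:=\delta^{-1}+\delta^{-2}(x\cdot v)^2$. On the support of $g_k$ we have
\[
\partial_v^2V\ge2+Q,\qquad|\partial_vp|,\,|\partial_vq_k|\le2\sqrt Q,\qquad\partial_v^2p=\partial^2_vq_k=2/\delta\le2Q .
\]
Hence $|\partial_v^2g_k|\le Cc_0Q\le Q$ for small $c_0$. Since $\nabla^2V\ge2I$ everywhere and the supports are disjoint, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\omega(t):=\sqrt{1+t^2}-1$, and define
\[
S(\mu):=\sum_{k=1}^K\omega\big(N(\mu-m)(g_k)\big),\qquad\Theta(\mu):=N\mu(\theta).
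\]
When evaluated at $\mu^N_\bx$, these are random variables $S$ and $\Theta$ under $\P:=m^{\otimes N}$.

\medskip\noindent{\bf 1.} We claim that, for large $N$,
\begin{equation}\label{eq:S}
\E[S]\le C_1K\qquad\text{and}\qquad\P[S\le c_1K]\le e^{-c_2K}.
\end{equation}
The first bound follows from $\omega(t)\le|t|$ and (b). For the second, replace the $N$ points by a Poisson process of intensity $Nm$. The variables $\zeta_k:=\sum_ig_k(x^i)-Nm(g_k)$ are then independent and centered. Their variances $v_k$ lie in $[c,C]$, and $\E\zeta_k^4\le v_k+3v_k^2$. The Paley--Zygmund inequality gives $\P[\omega(\zeta_k)\ge c']\ge c'$ for some $c'>0$. By Hoeffding's inequality, $\sum_k\omega(\zeta_k)\le c'^2K/2$ has probability at most $e^{-c'^2K/2}$. Conditioning on there being exactly $N$ points multiplies this by at most $e\sqrt N$. This factor is absorbed because $K$ grows like a power of $N$.

\medskip\noindent{\bf 2.} We now define the game. Set
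\[
\kappa:=\min\{1,c_2/(2C_1)\},\qquad a:=\sqrt{c_1K/(2N)},\qquad R:=S-a\Theta .
\]
Note that $a$ is of order $\sqrt{\delta_N}$, so $a\le1$ for large $N$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Then $t-1\le\chi(t)\le t_+$. The function
\[
\cF(\mu):=\mu(V)+\frac\kappa N\,\chi(R(\mu))
\]
is convex, because $R$ is convex and $\chi$ is convex and nondecreasing. Its linear derivative
\[
F(x,\mu)=V(x)+\kappa\chi'(R(\mu))\Big[\sum_{k=1}^K\omega'\big(N(\mu-m)(g_k)\big)g_k(x)-a\theta(x)\Big]
\]
is therefore Lasry--Lions monotone. It has the announced form, with $g_0=\theta$, and $F\in\mathrm{LL}_1$ by (c).

Since $m(\theta)=0$, we have $R(m)=0$ and $F(\cdot,m)=V$. Thus $m^\sigma=m$. The field $\bb$ is the gradient of $\bx\mapsto N\cF(\mu^N_\bx)$, so
\begin{equation}\label{eq:gibbs}
d\pi^N=\frac{e^{-\kappa\chi(R)}}{\E[e^{-\kappa\chi(R)}]}\,d\P .
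\end{equation}

\medskip\noindent{\bf 3.} We bound the denominator from below. By Jensen's inequality, $Z_0:=\E[e^{-\kappa S}]\ge e^{-c_2K/2}$. Let $N_G$ be the number of points in $G$, and put $\Omega_0:=\{S>c_1K,\ N_G\ge Nm(G)/2\}$. Then $\P[\Omega_0^c]\le e^{-c_2K}+e^{-cN}$. Since $K=o(N)$, we get $\E[e^{-\kappa S}\mathbf 1_{\Omega_0}]\ge Z_0/2$ for large $N$.

Condition on the labels and positions of the points outside $G$, and write $\E'$ for the conditional expectation. This determines $S$ and $N_G$. By (a), $\Theta$ becomes a sum of $N_G$ independent copies of a fixed, symmetric, nonzero variable bounded by one. On $\Omega_0$ we thus have $\E'[e^{\kappa a\Theta}]\ge e^{c_3\kappa^2a^2N}$.

The logarithmic Laplace transform of one summand has zero derivative at the origin and second derivative at most one. Under the conditional law tilted by $e^{\kappa a\Theta}$, the sum $\Theta$ therefore has mean at most $aN$ and variance at most $N$. As $a^2N\to\infty$, Chebyshev's inequality yields
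\[
\E'\big[e^{\kappa a\Theta}\mathbf 1_{\{\Theta\le2aN\}}\big]\ge\tfrac12e^{c_3\kappa^2a^2N}\quad\text{on }\Omega_0 .
\]
On $\Omega_0\cap\{\Theta\le2aN\}$ we have $R\ge c_1K-2a^2N=0$, hence $\chi(R)\le R$. Consequently,
\[
\E[e^{-\kappa\chi(R)}]\ge\tfrac14Z_0\,e^{c_3\kappa^2a^2N}.
\]

\medskip\noindent{\bf 4.} Let $\varepsilon:=c_3\kappa/2$. From $\chi(R)\ge R-1$ we obtain
\[
\E\big[e^{-\kappa\chi(R)}\mathbf 1_{\{\Theta\le\varepsilon aN\}}\big]\le e\,Z_0\,e^{c_3\kappa^2a^2N/2}.
\]
By \eqref{eq:gibbs}, $\pi^N[\Theta\le\varepsilon aN]\le4e\cdot e^{-cK}$. Since $|\Theta|\le N$, it follows that $\pi^N_1(\theta)=\frac1N\int\Theta\,d\pi^N\ge\varepsilon a/2$ for large $N$. Finally, $\theta$ is $1$-Lipschitz and $m(\theta)=0$. Hence $\cW_1(\pi^N_1,m)\ge\varepsilon a/2\ge c\sqrt{\delta_N}$.
\end{proof}

\section{Convex order and the stationary particle system}\label{sec:upper}

Let $\HH:=\{\bx\in(\R^d)^N:\sum_ix^i=0\}$, equipped with its Euclidean volume. For a centered log-concave density $m$ on $\R^d$, consider the compact convex set
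\[
P_N(m):=\big\{\bx\in\HH:\ \mu^N_\bx(\varphi)\le m(\varphi)\text{ for all convex }\varphi:\R^d\to\R\big\}
\]
and its entropy deficit
\[
\Delta_N(m):=(N-1)h(m)-\log\Vol P_N(m).
\]

\begin{proposition}\label{prop:volume}
For every centered log-concave density $m$ on $\R^d$ and every $N\ge2$,
\[
\Delta_N(m)\le CN\delta_N(\log N)^C .
\]
\end{proposition}

\subsection{From the volume estimate to the particle error}
We first deduce Theorem \ref{thm:upper}. Step 1 adapts the transport argument of Cordero-Erausquin \cite{CE}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
After a translation, $m:=m^\sigma$ is centered. Write $m=e^{-V}$, so that $V-F(\cdot,m)$ is constant and $m(V)=h(m)$. Let $P:=P_N(m)$. Let $\X$ have law $\pi^N$, let $\X^\circ$ be its orthogonal projection on $\HH$, and let $p$ be the density of $\X^\circ$.

\medskip\noindent{\bf 1.} By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vi}, there is a convex function $\Psi$ on $\HH$ whose gradient transports $p$ to the uniform law on $P$. Its Alexandrov Hessian satisfies $\det\nabla^2\Psi=p\Vol P$, $p$-almost everywhere. As $P$ is compact, we may take $\Psi$ Lipschitz.

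Stationarity gives $\E[\bb(\X)\cdot\nabla\Phi(\X)]=\E[\tr\nabla^2\Phi(\X)]$ for every smooth $\Phi$ with bounded Hessian. In particular $\E[\bb(\X)\cdot\X]=Nd$. Next take $\Phi(\bx)=\Psi_\varepsilon(\bx^\circ)$, where $\Psi_\varepsilon$ is a mollification of $\Psi$. As $\varepsilon\to0$, the gradients converge boundedly and almost everywhere. The Laplacians are nonnegative, with lower limit at least $\tr\nabla^2\Psi$ almost everywhere. By Fatou's lemma and the inequality $\lambda\ge1+\log\lambda$,
\[
\E[\bb(\X)\cdot\nabla\Psi(\X^\circ)]\ge\E[\tr\nabla^2\Psi(\X^\circ)]\ge(N-1)d-h(p)+\log\Vol P .
\]
This also shows that $h(p)>-\infty$, while $h(p)<\infty$ because $p$ has a second moment. Hence
\begin{equation}\label{eq:step1}
\E\big[\bb(\X)\cdot(\X-\nabla\Psi(\X^\circ))\big]\le d+h(p)-\log\Vol P .
\end{equation}

\medskip\noindent{\bf 2.} Let $\bx\in(\R^d)^N$ and $\by\in P$. We use, in this order, convexity of $F(\cdot,\mu^N_\bx)$, the definition of $P$, and Lasry--Lions monotonicity:
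\begin{align*}
\frac1N\bb(\bx)\cdot(\bx-\by)&\ge\int F(\cdot,\mu^N_\bx)\,d(\mu^N_\bx-\mu^N_\by)\ge\int F(\cdot,\mu^N_\bx)\,d(\mu^N_\bx-m)\\
&\ge\int F(\cdot,m)\,d(\mu^N_\bx-m)=\mu^N_\bx(V)-h(m).
\end{align*}
Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\sum_i\E[V(X^i)]-h(p)-h(m)\le d+\Delta_N(m).
\end{equation}

\medskip\noindent{\bf 3.} The left side of \eqref{eq:step2} is not quite a relative entropy, since it ignores the law of the barycenter. To restore it, let $Y\sim m$ be independent of $\X$, and let $\pi'$ be the law of $\big((1-\frac1N)X^i+\frac1NY\big)_{i\le N}$. Decomposing along $\HH$ and $\HH^\perp$, and using that conditioning decreases entropy, we find
\[
h(\pi')\ge h(p)+(N-1)d\log(1-\tfrac1N)+h(m)-\tfrac d2\log N\ge h(p)+h(m)-d-\tfrac d2\log N .
\]
If $y_0$ minimizes $V$, then $h(m)-\min V\le\int\nabla V(y)\cdot(y-y_0)\,m(dy)=d$. By convexity of $V$,
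\[
\int\sum_iV(x^i)\,\pi'(d\bx)\le\Big(1-\frac1N\Big)\sum_i\E[V(X^i)]+h(m)\le\sum_i\E[V(X^i)]+d .
\]
Therefore \eqref{eq:step2} yields $\Ent(\pi'|m^{\otimes N})\le\Delta_N(m)+3d+\frac d2\log N$.

The measure $m^{\otimes N}$ is $1$-strongly log-concave. It thus satisfies Talagrand's inequality $\cW_2^2(\pi',m^{\otimes N})\le2\Ent(\pi'|m^{\otimes N})$, and $\Var(m)\le d$. Put $w:=N^{-1/2}\cW_2(\pi^N,m^{\otimes N})$. Then
\[
N^{-1/2}\cW_2(\pi^N,\pi')\le\frac1N\big(\E|X^1-Y|^2\big)^{1/2}\le\frac{w+\sqrt{2d}}N .
\]
The triangle inequality gives $w^2\le C(\Delta_N(m)_++\log N)/N$, and \eqref{eq:upper} follows from Proposition \ref{prop:volume}. Finally, contraction of the two dynamics gives
\[
N^{-1/2}\cW_2(\cL(\X_t),m_t^{\otimes N})\le2e^{-t}\cW_2(m_0,m)+2w,
\]
which proves \eqref{eq:upper.t}.
\end{proof}

\subsection{Preparation for the volume estimate}
The deficit $\Delta_N(m)$ is invariant under invertible linear maps, so we assume that $m=e^{-V}$ has identity covariance. It is classical, see \cite[Theorem 5.14]{LV} and \cite[Lemma 4]{KDR}, that
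\begin{equation}\label{eq:isotropic}
m(x)\ge c\ \text{ for }|x|\le c,\qquad m(x)\le Ce^{-c|x|}\ \text{ for all }x .
\end{equation}
In particular $m(|V|)\le C$. For $j\le N-1$, put
\[
\cA_j:=\Big\{\bx\in(\R^d)^j:\ \sum_{i\le j}\varphi(x^i)\le Nm(\varphi)\text{ for all convex }\varphi:\R^d\to[0,\infty)\Big\},
\]
with the convention $\Vol\cA_0=1$. The next lemma says that it is enough to place most of the points.

\begin{lemma}\label{lem:completion}
For $0\le j\le N-1$, we have $\Vol P_N(m)\ge e^{-d}(cN^{-2})^{d(N-1-j)}\Vol\cA_j$.
\end{lemma}

\begin{proof}
Since $m$ is centered, the inequalities defining $P_N(m)$ are unchanged when an affine function is subtracted from $\varphi$.

For $\bx\in\cA_j$, let $L\bx:=(\bx,z,\dots,z)$, with $z$ chosen so that $L\bx\in\HH$. Subtracting from $\varphi$ a tangent at $z$ makes it nonnegative and zero at $z$. Hence $L\bx\in P_N(m)$.

Subtracting a tangent at $0$ instead, we get $\varphi\ge0=\varphi(0)$. By Jensen's inequality on balls and \eqref{eq:isotropic}, $\varphi\le Cm(\varphi)$ on $\{|x|\le c/2\}$. By convexity, $\varphi\le m(\varphi)$ on a smaller ball $\{|x|\le c_1\}$. Thus $P_N(m)$ contains
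\[
U:=\{\by\in\HH:\ y^1=\dots=y^j=0,\ |y^i|\le c_1/N\text{ for }j<i<N\}.
\]
Being convex, it contains $(1-\frac1N)L\cA_j+\frac1NU$. Project this set on the first $N-1$ coordinates, which does not increase volume, and apply Fubini's theorem.
\end{proof}

The case $j=0$ proves Proposition \ref{prop:volume} for bounded $N$. From now on $N$ is large, and $\alpha\lesssim\alpha'$ means $\alpha\le C(\log N)^C\alpha'$. Let $D$ be the interior of $\{V<4\log N\}$, and put
\[
\nu:=m(\cdot\,|D),\qquad M:=N-1,\qquad n:=2M .
\]
By \eqref{eq:isotropic}, $D$ lies in a ball of radius $C\log N$, and
\[
\int_{D^c}(1+|V|)\,dm\le C\int_{D^c}m^{3/4}\le CN^{-2}\int m^{1/4}\le CN^{-2}.
\]
Hence
\begin{equation}\label{eq:nu}
M\nu\le Nm,\qquad m(D)^{-N}\le2,\qquad M\nu(V)\ge Mh(m)-1 .
\end{equation}

Let $(Z_i,\xi_i)_{i\le n}$ be independent, with law $\nu\otimes\mathrm{Unif}[-1,1]$. The function $\rho(t):=\E|\xi_1-t|-\frac12$ equals $t^2/2$ for $|t|\le1$ and $|t|-\frac12$ otherwise. For $\sqrt{\delta_N}\le r\le1$, define
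\[
\cK_r:=\big\{g=\varphi-V:\ \varphi:D\to\R\text{ convex},\ \nu(\rho(g))\le r^2\big\}.
\]
This set is convex and contains $0$. The corresponding functions $\varphi$ satisfy $\nu(|\varphi|)\le C$. Recall that an $L^1$ bound on a convex function in a ball bounds the function and its Lipschitz constant in the concentric ball of half the radius. By the Arzel\`a--Ascoli theorem and Fatou's lemma, $\cK_r$ is thus compact for locally uniform convergence in $D$. Using a tangent at $0$ and \eqref{eq:isotropic}, we also get $\varphi(x)\ge-C(1+|x|)$. We fix $A=C\log N$ such that $\varphi\ge-A$ and $|V|+1\le A$ on $D$.

\begin{lemma}\label{lem:process}
Let $\psi(t,\xi)$ be continuous, $3$-Lipschitz in $t$, zero at $t=0$, and constant in $t$ on $[1,\infty)$. Then, uniformly in $r\in[\sqrt{\delta_N},1]$,
\[
\Gamma_\psi:=\sup_{g\in\cK_r}\Big|\sum_{i\le n}\big(\psi(g(Z_i),\xi_i)-\E[\psi(g(Z_i),\xi_i)]\big)\Big|\quad\text{satisfies}\quad\E[\Gamma_\psi]\lesssim Nr\sqrt{\delta_N}.
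\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_N$. We may replace $g=\varphi-V$ by $u-V$, where $u=\varphi\wedge A$ belongs to
\[
\cU:=\{\varphi\wedge A:\ \varphi\ge-A\text{ convex on }D\}.
\]
By Bronshtein's theorem \cite{Br}, for $d\ge2$ the convex subsets of the unit ball have a Hausdorff $t$-net of logarithmic cardinality at most $Ct^{-(d-1)/2}$. Rescale, and take inner and outer parallel bodies. This gives $e^{H(t)}$ pairs of compact convex sets $K^-\subset K^+$ with $\Vol(K^+\setminus K^-)\le t$, such that each convex $K\subset D$ lies between the members of a pair, and $H(t)\lesssim t^{-(d-1)/2}$ for $t\le1$. For $d=1$ the same holds with $H(t)\lesssim1+|\log t|$. Recall also that $\nu$ has density at most $C$.

\smallskip\noindent\emph{Case 1: $d\ge3$.} We have $\varphi\wedge A=A-\int_{-A}^A\mathbf 1_{\{\varphi\le s\}}ds$. Symmetrization, the contraction principle for Rademacher averages, this formula and desymmetrization give
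\[
\E[\Gamma_\psi]\le CA\Big(\sqrt n+n\,\E\sup_{K\text{ convex}}|\nu_n(K)-\nu(K)|\Big),
\]
where $\nu_n$ is the empirical measure of the $Z_i$. By \cite[Lemma 1]{KDR}, for a class of sets with $L^1(\nu)$ bracketing entropy $H_1$, the last expectation is at most
\[
C\varepsilon+Cn^{-1/2}\int_\varepsilon^1\sqrt{H_1(t)/t}\,dt\qquad\text{whenever }H_1(\varepsilon)\le n\varepsilon/3 .
\]
Here $H_1(t)\lesssim t^{-(d-1)/2}$ and $\delta^{-(d-1)/2}=N\delta$. We can therefore take $\varepsilon=(\log N)^C\delta$, and the bound is $\lesssim\delta$. Since $\sqrt N\le N\delta\le Nr\sqrt\delta$, the claim follows.

\smallskip\noindent\emph{Case 2: $d\le2$.} By \cite[Theorem 1.5]{GW}, the convex functions bounded by one on a compact convex subset of the unit ball have $L^2$ bracketing entropy at most $C\varepsilon^{-d/2}(1+|\log\varepsilon|)^{3/2}$ at scale $\varepsilon<1$.

Given $u=\varphi\wedge A$, enclose $\{\varphi\le A\}$ between $K^-$ and $K^+$, with $t=\varepsilon^2/A^2$. On $K^-$, the function $u$ is convex and bounded by $A$. Outside $K^+$, it equals $A$. In between, we use the bracket $[-A,A]$. Thus $\cU$ has $L^2(\nu)$ bracketing entropy $\lesssim\varepsilon^{-d/2}(1+|\log\varepsilon|)^{3/2}$. As $\psi$ is Lipschitz, the same bound holds for the $L^2$ bracketing entropy $H_2$ of the functions $f(z,\xi)=\psi(g(z),\xi)$, $g\in\cK_r$.

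These functions satisfy $|f|\le6A$ and $f^2\le9(g\wedge1)^2\le CA\rho(g)$. So $\E f^2<s^2$, where $s:=C\sqrt A\,r\ge r$. The maximal inequality \cite[Lemma 3.4.2]{VW} states that
\[
\E[\Gamma_\psi]\le C\big(\sqrt n\,\mathcal I+A\,\mathcal I^2/s^2\big),\qquad\mathcal I:=\int_0^s\sqrt{1+H_2(\varepsilon)}\,d\varepsilon\lesssim s^{1-d/4}.
\]
Hence $\E[\Gamma_\psi]\lesssim\sqrt N\,r^{1-d/4}+r^{-d/2}$. Since $r\ge\sqrt\delta$ and $\delta^{-d/4}=N\delta$, both terms are at most $Nr\sqrt\delta$.
\end{proof}

\subsection{Proof of the volume estimate}
We select about half of the points $Z_i$ by a linear program with a random objective. We then show that few points are selected fractionally, and that no selection is much more likely than under fair coin tossing. A random objective is used for a similar purpose in discrepancy theory by Eldan and Singh \cite{ES}. Step 2 below is an analogue of Stein's formula for degrees of freedom, and Step 4 is a sample compression argument.

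\begin{proof}[Proof of Proposition \ref{prop:volume}]
Write $\bar t$ for the projection of $t\in\R$ on $[-1,1]$, and note that $\bar t^{\,2}\le2\rho(t)$. Lemma \ref{lem:process} applies to
\[
\psi_1=(\xi-t)_+-\xi_+,\qquad\psi_2=\xi\bar t,\qquad\psi_3=\bar t^{\,2},\qquad\psi_4=|\xi-2\bar t|-|\xi-\bar t| .
\]
Their averages over $\xi$ are, respectively, $\frac12(\rho(t)-t)$, zero, at most $2\rho(t)$, and at most $4\rho(t)$. Let $\Gamma:=\sum_{l=1}^4\Gamma_{\psi_l}$. Choose $r=(\log N)^{C_0}\sqrt{\delta_N}$ with $C_0$ so large that, for large $N$,
\begin{equation}\label{eq:k}
\E[\Gamma]\le k/8,\qquad\text{where }k:=Mr^2\lesssim N\delta_N .
\end{equation}

\medskip\noindent{\bf 1.} The functional
\[
J(g):=\sum_{i\le n}(\xi_i-g(Z_i))_++M\nu(g)
\]
is convex and lower semicontinuous on the compact set $\cK_r$. Since $n=2M$, the bound for $\psi_1$ reads
\begin{equation}\label{eq:J}
J(g)-J(0)\ge M\nu(\rho(g))-\Gamma,\qquad g\in\cK_r .
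\end{equation}
Among the minimizers of $J$, choose $\hat g$ such that $u:=(\hat g(Z_i))_{i\le n}$ has least Euclidean norm. The vector $u$ is unique. It is measurable in $(Z,\xi)$, being the limit as $\varepsilon\downarrow0$ of the continuous selections obtained by adding $\varepsilon\sum_ig(Z_i)^2$ to $J$. Define
\[
s_i:=\sign(\xi_i-u_i)\in\{-1,0,1\},\qquad S:=\{i:s_i=1\},\qquad T:=\{i:s_i=0\}.
\]

Near $\hat g$, the functional $J$ differs by a constant from
\[
J_s(g):=\sum_{i\in T}(\xi_i-g(Z_i))_+-\sum_{i\in S}g(Z_i)+M\nu(g).
\]
Our selection rule is a lexicographic minimization of two convex functions, for which local optimality implies global optimality. For fixed $Z$, this has two consequences:
\begin{itemize}
\item[(L1)] $u$ equals the vector $u^s$ selected by the same rule from $J_s$, and $u^s$ depends only on $s$ and $(\xi_i)_{i\in T}$;
\item[(L2)] $u$ does not change if $\xi$ is replaced by any $\xi'\in\R^n$ with $\sign(\xi'_i-u_i)=s_i$ for all $i$.
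\end{itemize}

\medskip\noindent{\bf 2.} We show that $T$ is small. Fix $Z$ and $(\xi_j)_{j\ne i}$, and regard $u_i$ as a bounded function of $\xi_i=t\in\R$. By (L2), if $u_i(t)<t$, then $u_i$ is constant on $(u_i(t),\infty)$. If $u_i(t)>t$, it is constant on $(-\infty,u_i(t))$. It follows that $u_i(t)$ is the projection of $t$ on an interval $[t^-,t^+]$. Moreover $i\in T$ exactly when $\xi_i\in[t^-,t^+]$. Integrating by parts,
\[
\frac12\int_{-1}^1t\,\bar u_i(t)\,dt=\frac14\int_{[t^-,t^+]\cap[-1,1]}(1-t^2)\,dt\ge\frac38\cdot\frac12\Vol\big([t^-,t^+]\cap[-\tfrac12,\tfrac12]\big).
\]
Thus $\P[i\in T,|\xi_i|\le\frac12]\le\frac83\E[\xi_i\bar u_i]$. If $i\in T$ and $|\xi_i|>\frac12$, then $4\bar u_i^2\ge1$. The bounds for $\psi_2$ and $\psi_3$ now give
\[
\E|T|\le\frac83\,\E\sum_i\xi_i\bar u_i+4\,\E\sum_i\bar u_i^2\le\frac{20}3\E[\Gamma]+8nr^2\le17k .
\]
By Markov's inequality, the event $\Omega_1:=\{\Gamma<k,\ |T|\le68k\}$ has probability at least $\frac12$.

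\medskip\noindent{\bf 3.} We work on $\Omega_1$. By \eqref{eq:J} and $J(\hat g)\le J(0)$, we have $\nu(\rho(\hat g))<r^2$. The constraint defining $\cK_r$ is therefore inactive. By convexity, $\hat\varphi:=\hat g+V$ minimizes
\[
J(\varphi-V)+M\nu(V)=\max_{w\in[0,1]^n}\Big\{\sum_iw_i\big(\xi_i+V(Z_i)-\varphi(Z_i)\big)+M\nu(\varphi)\Big\}
\]
over the cone of all $\nu$-integrable convex functions on $D$. The expression in braces is affine in each variable, and the cube is compact. The minimax theorem gives $w$ such that $(\hat\varphi,w)$ is a saddle point. Thus $w_i=1$ if $s_i=1$, and $w_i=0$ if $s_i=-1$. Because $\varphi$ ranges over a cone,
\[
\sum_iw_i\varphi(Z_i)\le M\nu(\varphi)\ \text{ for all such }\varphi,\qquad\sum_iw_i(\xi_i+V(Z_i))=J(\hat g)+M\nu(V).
\]
Taking $\varphi=\pm1$ gives $\sum_iw_i=M$. With \eqref{eq:nu}, we deduce that
\begin{equation}\label{eq:good1}
M-68k\le|S|\le M\qquad\text{and}\qquad(Z_i)_{i\in S}\in\cA_{|S|}.
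\end{equation}
Next, $\sum_iw_i\xi_i\le J(0)$, and $J(\hat g)\ge J(0)-k$ by \eqref{eq:J}. So $\sum_iw_iV(Z_i)\ge M\nu(V)-k$. Since $V\le4\log N$ on $D$,
\begin{equation}\label{eq:good2}
\sum_{i\in S}V(Z_i)\ge v:=Mh(m)-300k\log N .
\end{equation}
Finally, $s_i=\sign(\xi_i-\bar u_i)$ almost surely. Hence $|\xi_i-2\bar u_i|\ge s_i(\xi_i-2\bar u_i)=|\xi_i-\bar u_i|-s_i\bar u_i$, and the bound for $\psi_4$ gives
\begin{equation}\label{eq:good3}
-\sum_is_i\bar u_i\le4nr^2+\Gamma\le9k .
\end{equation}

\medskip\noindent{\bf 4.} Fix a deterministic pattern $s\in\{-1,0,1\}^n$, with its sets $S$ and $T$. Conditionally on $Z$ and $(\xi_i)_{i\in T}$, the vector $u^s$ is known. The conditional probability that $\sign(\xi_i-u^s_i)=s_i$ for all $i\notin T$ is
\[
\prod_{i\notin T}\frac{1-s_i\bar u^s_i}2\le2^{|T|-n}\exp\Big(-\sum_is_i\bar u^s_i\Big).
\]
By (L1) and \eqref{eq:good1}--\eqref{eq:good3}, the probability that $\Omega_1$ occurs with pattern $s$ is therefore at most
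\[
2^{|T|-n}e^{9k}\,\nu^{\otimes|S|}\Big(\cA_{|S|}\cap\Big\{\sum_iV(x^i)\ge v\Big\}\Big)\le2^{|T|-n}e^{9k}\cdot2e^{-v}\Vol\cA_{|S|},
\]
where we used \eqref{eq:nu}. There are at most $(n+1)^{68k}$ possible sets $T$, and $2^{n-|T|}$ patterns for each. Summing over the patterns compatible with $\Omega_1$, we obtain
\[
\frac12\le2(n+1)^{68k}e^{9k-v}\max_{M-68k\le j\le M}\Vol\cA_j .
\]
Lemma \ref{lem:completion} now gives $\log\Vol P_N(m)\ge(N-1)h(m)-Ck\log N$. We conclude by \eqref{eq:k}.
\end{proof}

\section{Uniform in time propagation of chaos under displacement monotonicity}\label{sec:uniform}

Synchronous coupling compares the drift at an empirical measure with the drift at $m_t$, and this is where regularity enters. We couple instead a single solution of \eqref{eq:MV} with a random convex combination $a\cdot\X_t:=\sum_ia_iX^i_t$ of the particles. Nearly all the weight sits on one particle, but the value of $a\cdot\X_t$ does not reveal which one. Resampling the weights frequently then makes the driving noise almost independent of the particle system. This is a discrete form of Markovian projection, in the spirit of \cite{Gy,LSZ}.

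Let $M:=\lceil N^{1/(2d+1)}\rceil$ and $\eta:=1/M$. Let $I,J,I_1,\dots,I_M$ be uniform on $\{1,\dots,N\}$ and $\lambda_1,\dots,\lambda_M$ be uniform on $[0,1]$, all independent. With $(e_i)$ the canonical basis of $\R^N$, let $\alpha$ be the law of the probability vector
\begin{equation}\label{eq:weights}
a:=(1-\eta)e_I+\eta^2\sum_{j=1}^M\big(\lambda_je_{I_j}+(1-\lambda_j)e_J\big).
\end{equation}
This law is exchangeable. Putting $\kappa:=1-\E|a|^2\le2\eta$, we therefore have
\begin{equation}\label{eq:moments}
\E[a_i]=\frac1N,\qquad\E[a_ia_j]=\frac\kappa{N(N-1)}\quad\text{for }i\ne j .
\end{equation}

\begin{lemma}\label{lem:hide}
For every $\bx\in(\R^d)^N$, the vector $\bar a:=\E[a\,|\,a\cdot\bx]$ satisfies $\E|\bar a|^2\le C\eta$.
\end{lemma}

\begin{proof}
Let $p:=\E[e_I\,|\,a\cdot\bx]$, and let $\hat I$ be the first index maximizing $p_i$. By convexity, $|\bar a|^2\le|p|^2+\eta\le p_{\hat I}+\eta$. So it suffices to prove that $\P[\hat I=I]\le C\eta$.

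The vectors $v_0:=x^I-x^J$ and $v_j:=x^{I_j}-x^J$, $1\le j\le M$, are exchangeable, and
\[
a\cdot\bx=x^J+(1-\eta)v_0+\eta^2\sum_{j=1}^M\lambda_jv_j .
\]
From $v_1,\dots,v_M$, choose a basis $(v_j)_{j\in\cB}$ of their span which generates a parallelepiped of maximal volume. Call $I$ good if $v_0=\sum_{j\in\cB}\beta_jv_j$ with all $|\beta_j|\le1$. If $I$ is not good, then the index $0$ belongs to every basis of maximal volume extracted from $v_0,\dots,v_M$. At most $d$ indices have this property. By exchangeability, $\P[I\text{ is not good}]\le d/(M+1)$.

Now condition on $J$, $I_1,\dots,I_M$ and $(\lambda_j)_{j\notin\cB}$. For good $I$, the value $a\cdot\bx$, and hence $\hat I$, is a fixed function of
\[
(1-\eta)\beta+\eta^2(\lambda_j)_{j\in\cB}\in[-1,2]^{\cB}.
\]
Given $I=i$, this vector has density at most $\eta^{-2|\cB|}$. The regions where $\hat I=i$ are disjoint, so
\[
\P[\hat I=I,\ I\text{ is good}]\le(3\eta^{-2})^d/N\le C\eta.\qedhere
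\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
{\bf 1.} Fix a mesh $\tau>0$. Given $\X_0$, choose a uniform label $I$ and a variable $Y_0\sim m_0$ so that $(X^I_0,Y_0)$ is an optimal coupling of $\mu^N_{\X_0}$ and $m_0$. Define $a_{0-}$ by \eqref{eq:weights}, drawing the remaining variables independently. These choices are independent of $W^1,\dots,W^N$ and of a further Brownian motion $W^0$. Note that $Y_0$ is independent of $\X_0$.

At each time $t_l=l\tau$, $l\ge0$, use fresh randomness to draw $a_{t_l}$ from the conditional law of $a\sim\alpha$ given $a\cdot\bx=z$, evaluated at $\bx=\X_{t_l}$ and $z=a_{t_l-}\cdot\X_{t_l}$. Keep $a_t$ constant on $[t_l,t_{l+1})$. Each resampling preserves $\alpha$. Hence $a_t$ has law $\alpha$ conditionally on the whole path of $\X$. The process $\tilde X_t:=a_t\cdot\X_t$ is continuous. With $b^i_t:=b(X^i_t,\mu^N_{\X_t})$, it satisfies
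\[
d\tilde X_t=-\sum_ia_{t,i}\,b^i_t\,dt+\sqrt2\sum_ia_{t,i}\,dW^i_t .
\]

Let $(\cG_t)$ be the filtration generated by all these variables. On $[t_l,t_{l+1})$, put
\[
\bar a_t:=\E[a_{t_l}\,|\,\cG_{t_l-}],\qquad u_t:=\frac{a_t-\bar a_t}{\sqrt{1+|\bar a_t|^2}} .
\]
By Lemma \ref{lem:hide}, $\E|\bar a_t|^2\le C\eta$. Since $a_t$ and $\bar a_t$ are probability vectors, $|u_t|\le1$. By L\'evy's theorem,
\[
B_t:=\sum_i\int_0^tu_{s,i}\,dW^i_s+\int_0^t\sqrt{1-|u_s|^2}\,dW^0_s
\]
is a $(\cG_t)$-Brownian motion. Let $Y$ solve $dY_t=-b(Y_t,m_t)\,dt+\sqrt2\,dB_t$. Then $Y_t$ has law $m_t$.

\medskip\noindent{\bf 2.} Define
\[
f_\tau(t):=\E\sum_ia_{t,i}|X^i_t-Y_t|^2,\qquad q_\tau(t):=\E\sum_ia_{t,i}\big(b^i_t-b(Y_t,m_t)\big)\cdot(X^i_t-Y_t)-f_\tau(t).
\]
We claim that, for each $t$,
\begin{equation}\label{eq:limit}
\liminf_{\tau\to0}q_\tau(t)\ge0\qquad\text{and}\qquad\liminf_{\tau\to0}f_\tau(t)\ge\E\cW_2^2(\mu^N_{\X_t},m_t).
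\end{equation}
The covariation matrix of $B$ and $W^i$ is $\int_0^tu_{s,i}\,ds$ times the identity. The $u_{t_l}$ are bounded martingale differences, so this integral has second moment at most $\tau t$.

The laws of $(\X_0,Y_0,W^1,\dots,W^N,B)$ are tight, since their marginals do not depend on $\tau$. Under any limit as $\tau\to0$, the process $(W^1,\dots,W^N,B)$ is a continuous martingale with identity covariation, in a filtration containing $(\X_0,Y_0)$ at time zero. It is thus a Brownian motion independent of $(\X_0,Y_0)$. Now $\X_t$ is a continuous function of $(\X_0,W^1,\dots,W^N)$, and $Y_t$ is a continuous function of $(Y_0,B)$. Hence $\cL(\X_t,Y_t)\to\cL(\X_t)\otimes m_t$.

Let $(\X,a,Y)$ follow any limit point of $\cL(\X_t,a_t,Y_t)$. Given $\X$, the vector $a$ has law $\alpha$ and $Y$ has law $m_t$. Therefore $\E[\sum_ia_i\delta_{(X^i,Y)}\,|\,\X]$ is a coupling of $\mu^N_\X$ and $m_t$. The integrands in $f_\tau$ and $q_\tau$ are continuous with quadratic growth. They are uniformly integrable, because the marginal laws are fixed. So \eqref{eq:limit} follows from displacement monotonicity and the definition of $\cW_2$. For the same reason, $q_\tau$ is bounded on compact time intervals, uniformly in $\tau$.

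\medskip\noindent{\bf 3.} Let $v(t)$ and $D(t)$ be the averages, over pairs $i\ne j$, of $\frac12\E|X^i_t-X^j_t|^2$ and of $\frac12\E[(b^i_t-b^j_t)\cdot(X^i_t-X^j_t)]$. By It\^o's formula, $v'=-2D+2d$. Expanding around the barycenter $\tilde X_t$ and using \eqref{eq:moments}, we get
\begin{align*}
f_\tau&=\E|\tilde X-Y|^2+\kappa v,\\
f_\tau+q_\tau&=\E\Big[\Big(\sum_ia_ib^i-b(Y,m_t)\Big)\cdot(\tilde X-Y)\Big]+\kappa D .
\end{align*}
Applying It\^o's formula to $|\tilde X-Y|^2$, we see that the terms in $D$ cancel:
\[
f_\tau'=-2f_\tau-2q_\tau+2d\big(\kappa+\E[1+|a|^2-2\langle a,u\rangle]\big)\quad\text{for almost every }t .
\]
On $[t_l,t_{l+1})$ we have
\[
\E[\langle a,u\rangle\,|\,\cG_{t_l-}]=\frac{\E[|a|^2\,|\,\cG_{t_l-}]-|\bar a|^2}{\sqrt{1+|\bar a|^2}}\ge\E[|a|^2\,|\,\cG_{t_l-}]-\frac32|\bar a|^2 .
\]
Hence $\E[1+|a|^2-2\langle a,u\rangle]\le\kappa+3\E|\bar a|^2\le C\eta$, and
\begin{equation}\label{eq:gronwall}
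f_\tau(t)\le e^{-2t}f_\tau(0)+C\eta-2\int_0^te^{-2(t-s)}q_\tau(s)\,ds .
\end{equation}

The identity $f_\tau=\E|\tilde X-Y|^2+\kappa v$ shows that $f_\tau(0)$ can be computed with $a_{0-}$ in place of $a_0$. With $w_0:=\E\cW_2^2(\mu^N_{\X_0},m_0)$, this gives
\[
f_\tau(0)=(1-\eta)w_0+\eta\,\E\iint|x-y|^2\mu^N_{\X_0}(dx)\,m_0(dy)\le2w_0+4\eta\Var(m_0).
\]
Let $\tau\to0$ in \eqref{eq:gronwall}, using \eqref{eq:limit} and Fatou's lemma. Since $\eta\le N^{-1/(2d+1)}$, the theorem follows.
\end{proof}

\end{document}
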